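# Incremental effects under unmeasured unit-level confounding: a sharp threshold for studies with many timepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental interventions multiply the odds of treatment by $\delta$ at each of $T$ timepoints. Their effects are identified without positivity, provided every confounder is measured. We study what remains when each unit instead follows its own unknown, stable treatment rule, which may depend on unmeasured time-invariant confounders and on a measured finite-valued state. Covariate and outcome dynamics are unrestricted, and $m$ further treatment decisions per state are recorded after the outcome. We prove a zero–one law at the critical follow-up $N=T(\sqrt\delta-1)^2/(2\sqrt\delta)$. As $T$ grows, the worst-case identified set fills the whole outcome range if $m\le(1-\epsilon)N$. It shrinks to a point exponentially fast if $m\ge(1+\epsilon)N$. For a doubling of the odds, $N$ is about 6% of the horizon. We extend the threshold to every smooth shift of the propensity score with positive derivative. For incremental effects we also find the width of the identified set up to polynomial factors, and show that the logarithm of the minimax sample size has order $N\log(e+T/m)$. An explicit weighting estimator attains these bounds without fitting any propensity score or outcome regression.

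## 1 Introduction

Longitudinal causal inference faces three obstacles: some units have no chance of some treatments, the number of treatment sequences grows exponentially, and some confounders go unmeasured. Kennedy (2019) addressed the first two by multiplying the odds of treatment by $\delta$ at every timepoint. The resulting effects need no positivity and form a single curve however long the study is. Kim et al. (2021) quantified their variance advantage over many timepoints. The third obstacle remains. In Kennedy's study of incarceration and marriage, for example, any unrecorded lasting trait that affects both variables invalidates the analysis. Sensitivity analysis gives bounds (Shen et al., 2026), but only after the strength of confounding is specified.

Repeated treatment decisions carry information about lasting traits, although linear fixed-effects methods do not handle feedback from outcomes to treatments (Imai and Kim, 2019). The closest work to ours is by Blackwell and Yamauchi (2021), who put unit fixed effects in the propensity score. They assume positivity and mixing, let the number of periods grow in proportion to the sample size, and intervene on a fixed number of periods. Their parametric treatment model allows continuous covariates, and they need no data after the outcome, so neither setting contains the other.

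Other work studies how identification and bias improve with panel length for a fixed average effect (Chernozhukov et al., 2013; Davezies et al., 2021; Beyhum et al., 2026). Lee and Weidner (2021) bound treatment effects using weights that are polynomial in the propensity score. To our knowledge, none of this work covers interventions on a number of timepoints that grows with the panel. That is the regime incremental effects were designed for. It is also a different problem, because a longer panel now makes the target harder as well as supplying more information.

In this paper we determine when the effect of intervening on the entire treatment history can be recovered. The $T$ decisions that precede the outcome do not suffice, however large $T$ is. Decisions made after the outcome cannot affect it, so they act as negative-control exposures (Miao et al., 2018). We show that a specific number of them is necessary and sufficient. The same number governs the rate of identification and the sample size needed for estimation.

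Our proofs use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011). They also draw on the classical observation that polynomials with high-order zeros at both endpoints are concentrated on a subinterval (Saff et al., 1980).

## 2 Notation & Setup

We observe $n$ iid copies of
$$Z=(X_1,A_1,\dots,X_T,A_T,\;Y,\;X_{T+1},A_{T+1},\dots),$$
a finite sequence of at least $L=T+m$ periods. Treatments $A_t$ are binary and $Y\in[0,1]$. We call the first $T$ periods the *horizon* and the rest the *follow-up*. Let $H_t$ denote everything observed before $A_t$.

One component of $X_t$ is a state $S_t\in\{0,1,\dots,d\}$, which may summarize earlier covariates, outcomes and treatments. State 0 marks periods with no treatment decision, such as those after a unit's study ends. Each unit also has an unobserved variable $U$ of arbitrary dimension. All variables take values in standard Borel spaces.

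**Assumption 1 (Consistency and latent exchangeability).** Observed covariates and outcomes equal their potential values under the observed treatments. For $t\le T$, $A_t$ is independent of the potential future covariates and outcome given $(H_t,U)$.

**Assumption 2 (Stable treatment rule).** For every $t$, $\mathbb P(A_t=1\mid H_t,U)=\pi(S_t,U)$, for an unknown function $\pi$ with $\pi(0,\cdot)=0$.

**Assumption 3 (Follow-up).** Almost surely, every nonzero state that occurs in the horizon occurs at least $m$ times in the follow-up.

Propensity scores may equal zero or one. The covariates and outcome may depend on $U$ and the whole past in any way, with no stationarity, mixing or Markov condition. Baseline covariates, measured or not, can be included in $U$. With a single state, Assumption 3 says only that $m$ more decisions are recorded.

Let $\mathcal P$ be the set of laws of $(U,Z)$ satisfying Assumptions 2–3. Each of them arises from a causal model satisfying Assumption 1, obtained by generating the variables in order with independent noise. We write $B_{t,y}(p)=\binom ty p^y(1-p)^{t-y}$.

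## 3 Incremental Intervention Theory

### 3.1 Interventions

Let $f:[0,1]\to[0,1]$ be measurable with $f(0)=0$ and $f(1)=1$. Consider replacing $\pi_t=\pi(S_t,U)$ by $f(\pi_t)$ throughout the horizon. Applying the g-formula (Robins, 1986) with $U$ as a baseline covariate shows that the mean outcome is
$$\psi=\mathbb E(WY),\qquad W=\prod_{t=1}^T w_{A_t}(\pi_t),\qquad w_1(p)=\frac{f(p)}p,\quad w_0(p)=\frac{1-f(p)}{1-p}.$$
The incremental intervention is $f(p)=\delta p/(\delta p+1-p)$. Here it multiplies each unit's *own* odds by $\delta$. This is Kennedy's estimand for the history $(H_t,U)$, and it reduces to his estimand for $H_t$ when $\pi$ does not depend on $U$.

Since $W$ is unobserved, we measure identification by the worst-case width
$$\omega=\sup\{|\psi(\mathbb P)-\psi(\mathbb P')|:\ \mathbb P,\mathbb P'\in\mathcal P\text{ give the same law to }Z\}.$$
If $\omega=0$ the effect is identified. If $\omega=1$ the data can leave the entire outcome range open.

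### 3.2 Identification

The threshold is the largest root mean square of the weight for one period,
$$\chi_f=\sup_{0<p<1}\left\{\frac{f(p)^2}{p}+\frac{(1-f(p))^2}{1-p}\right\}^{1/2}=\sup_{0<p<1}\left\{1+\frac{(f(p)-p)^2}{p(1-p)}\right\}^{1/2}.$$
Call $f$ *regular* if it is infinitely differentiable with $f'>0$ on $[0,1]$.

**Theorem 1.** *Fix $d$ and $f$, and let $T\to\infty$ with $m/T\to\kappa\in[0,\infty)$.*

1. *If $1+\kappa<\chi_f$, then $\omega\to1$.*
2. *If $1+\kappa>\chi_f$ and $f$ is regular, then $\omega=O(T^{-r})$ for every $r>0$.*

All proofs are in the Appendix. The source of the threshold is as follows. Among units with $y$ treatments in the horizon, the follow-up reveals only integrals against $B_{T,y}(p)$ times a polynomial of degree $m$. A bounded function of this form must be exponentially small where
$$y^2/p+(T-y)^2/(1-p)$$
appreciably exceeds $L^2$. The intervention sends a unit with propensity $p$ to $y\approx Tf(p)$, and substituting this value gives $\chi_f$.

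The rule that treats everyone who can be treated (van der Laan and Petersen, 2007) has $f(p)=1(p>0)$ and $\chi_f=\infty$. It avoids positivity, yet no follow-up proportional to $T$ identifies its effect.

Incremental interventions are regular. For them $(f-p)^2/\{p(1-p)\}\le(\delta-1)^2/(4\delta)$, with equality at $p=1/(1+\delta)$. For $\delta\neq1$ we therefore define
$$\chi=\chi_f=\frac{\delta+1}{2\sqrt\delta},\qquad N=T(\chi-1),\qquad \rho=\frac{|\sqrt\delta-1|}{\sqrt\delta+1}.$$
The critical follow-up $N$ is the mean of the negative binomial distribution
$$\nu_{T,j}=\binom{2T+j-1}{j}(1-\rho^2)^{2T}\rho^{2j},\qquad j=0,1,\dots$$
The next result shows that this distribution describes the width throughout the identified regime.

**Theorem 2.** *For the incremental intervention with $\delta\ne1$ there is a constant $C$, depending only on $\delta$, such that for all $T\geq1$, $d\geq1$ and $m\ge N$,*
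$$C^{-1}L^{-3}\sqrt{\nu_{T,m+1}}\ \le\ \omega\ \le\ C\,d\,L^{5}\sqrt{\nu_{T,m+1}}.$$

Theorem 1 and Stirling's formula give the following description of the whole curve.

**Corollary 1.** *Fix $d$ and $\delta\neq1$, and let $T\to\infty$ with $m/T\to\kappa<\infty$. If $|\log\delta|>2\operatorname{arcosh}(1+\kappa)$, then $\omega\to1$. If $|\log\delta|<2\operatorname{arcosh}(1+\kappa)$, then*
$$-\frac1T\log\omega\ \to\ \frac\kappa2\log\frac{\kappa}{\chi-1}-\frac{2+\kappa}{2}\log\frac{2+\kappa}{\chi+1}>0 .$$

## 4 Estimation

### 4.1 Proposed Estimator

Let $f$ be regular, so that $w_0$ and $w_1$ extend to smooth positive functions on $[0,1]$. A state visited $t$ times with $y$ treatments contributes the factor $W_{t,y}(p)=w_1(p)^yw_0(p)^{t-y}$ to $W$. We approximate this factor by a polynomial, which the follow-up can estimate without bias.

**Algorithm 1.** Choose degrees $k(t)\le m$ for $t=1,\dots,T$.

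1. For $0\le y\le t\le T$, let $P_{t,y}$ be the polynomial of degree at most $k(t)$ that minimizes $\int_0^1B_{t,y}^2\,(W_{t,y}-P)^2\,dp$.
2. Obtain $\hat P_{t,y}(z)$ from $P_{t,y}(p)$ by replacing each $p^j$ with $\binom zj/\binom mj$.
3. For each unit and each nonzero state $s$ visited in the horizon, record the number of visits $\tau_s$ and the number of treatments $y_s$. Also record the number of treatments $R_s$ in the first $m$ follow-up visits to $s$.
4. Set $\hat W=\prod_s\hat P_{\tau_s,y_s}(R_s)$, and let $\hat\psi$ be the sample mean of $\hat WY$.

Steps 1–2 do not use the data. With $k(t)=m$, the bias of $\hat\psi$ attains the upper bounds in Theorems 1–2.

### 4.2 Sample Complexity

Fix an accuracy $\alpha\in(0,1/2)$. Let $n^*$ be the smallest $n$ for which
$$\inf_{\tilde\psi}\ \sup_{\mathbb P\in\mathcal P}\mathbb E|\tilde\psi-\psi|\le\alpha,$$
where the infimum is over all estimators. Set $n^*=\infty$ if there is no such $n$.

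**Theorem 3.** *Fix $d$ and $\epsilon\in(0,1)$. Let $T\to\infty$, let $\delta=\delta_T$ stay in a compact subset of $(0,\infty)$, and suppose $N/\log T\to\infty$.*

1. *If $m\le(1-\epsilon)N$, then $\omega\to1$, and $n^*=\infty$ for large $T$.*
2. *If $m\ge(1+\epsilon)N$, then $\log n^*\asymp N\log(e+T/m)$.*
3. *If $m\ge(1+\epsilon)N$ and $m/T\to0$, then $\log n^*=\{1+o(1)\}\,N\log(T/m)$.*

*Algorithm 1 attains the upper bounds in parts 2 and 3.*

For comparison, suppose the propensities $\pi_t$ were observed. Then $\mathbb EW^2\le\chi^{2T}\le e^{2N}$, and the last construction in Section 8.5 shows that $\log n^*$ would have order $N$. So when the follow-up is proportional to the horizon and above the threshold, unmeasured unit-level confounding changes only the constant in the exponent. A shorter follow-up costs the factor $\log(T/m)$, until identification fails at $m\approx N$. For $\delta$ near one, $N\approx T(\log\delta)^2/8$.

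**Remark 1.** For identification, the follow-up need not multiply with the number of states. In the proof of Theorem 3 the bias vanishes when state $s$ is revisited only $k(\tau_s)$ times, with that number replacing $m$ in Steps 2–3. These counts sum to at most $(1+\epsilon)N$ for large $T$.

## 5 Illustration

The table evaluates the asymptotic threshold. It is the same for $\delta$ and $1/\delta$.

| Odds multiplier $\delta$ | 1.25 | 1.5 | 2 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Critical follow-up $N/T$ | 0.6% | 2.1% | 6.1% | 25% | 34% | 74% |

Kennedy (2019) reports effects for $\delta\in[0.2,5]$. In a long study with a single state, identifying this range in our model requires a follow-up of just over a third of the horizon. With a follow-up of 10%, the curve is asymptotically identified for $\delta$ between about 0.41 and 2.43. Outside that range, the worst-case identified set tends to $[0,1]$.

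## 6 Discussion

We have shown that effects of intervening on an entire treatment history can be recovered without positivity and without measuring time-invariant confounders. What is needed is a definite amount of treatment data collected after the outcome. This has a consequence for design, since treatment records are often cheap to extend.

There are some caveats. The treatment rule must be stable over time and depend on time-varying information only through a recurring finite state. Unmeasured time-varying confounding is not covered. The lower bounds are worst-case statements, and restrictions on the outcome could lower the threshold. The polynomial factors in Theorem 2 are not optimized and matter in short panels. Finally, we have not determined the constant in Theorem 3 when $m$ is proportional to $T$, or the exact behavior of $\omega$ in the critical window around $m=N$.

## 7 References

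Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Diaconis, P. and Freedman, D. (1980). de Finetti's theorem for Markov chains. *Ann. Probab.* 8, 115–130.

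Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23, 151–178.

Imai, K. and Kim, I. S. (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *Amer. J. Polit. Sci.* 63, 467–490.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *J. Amer. Statist. Assoc.* 114, 645–656.

Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *J. Causal Inference* 9, 302–344.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

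Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1393–1512.

Saff, E. B., Ullman, J. L. and Varga, R. S. (1980). Incomplete polynomials: an electrostatics approach. In *Approximation Theory III*. Academic Press.

Shen, S., Bacak, V. and Kennedy, E. H. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Laan, M. J. and Petersen, M. L. (2007). Causal effect models for realistic individualized treatment and intention to treat rules. *Int. J. Biostat.* 3, Article 3.

## 8 Appendix

### 8.1 Polynomial Weights

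Fix $0\le y\le t$ with $t\geq1$, and write $B=B_{t,y}$, $v=p(1-p)$ and $\ell=t+j$. Norms are in $L^2[0,1]$. Let $Q_j$ be the orthonormal polynomials for the density $B^2/\|B\|^2$, which is Beta$(2y+1,2t-2y+1)$. Then
$$e_j=BQ_j/\|B\|,\qquad j\ge0,$$
is an orthonormal basis of $L^2[0,1]$.

The $Q_j$ are Jacobi polynomials, and we use two standard formulas for them (Szegő, 1975, Sections 4.2–4.3). First, the operator
$$\mathcal Jg=-B^{-2}(vB^2g')'=-vg''-\{2y+1-(2t+2)p\}g'$$
is symmetric on smooth functions for the weight $B^2$, and $\mathcal JQ_j=j(j+2t+1)Q_j$. Since $vB'=(y-tp)B$, in the variable $\theta=\operatorname{logit}p$ this becomes
$$\frac{d^2e_j}{d\theta^2}=\big[(y-tp)^2-v\{\ell(\ell+1)-t^2\}\big]e_j. \tag{1}$$
Second, with $a=2y+j$, Rodrigues' formula reads
$$e_j=\left\{\frac{(2\ell+1)\binom{2\ell}{a}}{\binom{2\ell}{j}}\right\}^{1/2}\frac{1}{j!\,p^y(1-p)^{t-y}}\frac{d^j}{dp^j}\{p^a(1-p)^{2\ell-a}\}. \tag{2}$$
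The functions $e_0,\dots,e_k$ are orthonormal polynomials of degree at most $t+k$. Bessel's inequality and the Legendre basis therefore give
$$\sum_{j\le k}e_j(p)^2\le\sum_{i\le t+k}(2i+1)=(t+k+1)^2. \tag{3}$$

The next lemma is known (Diaconis et al., 2008).

**Lemma 1.** *Let $p$ have density $B^2/\|B\|^2$, let $R\mid p\sim\mathrm{Bin}(m,p)$, and put $\mathcal Kg(R)=\mathbb E\{g(p)\mid R\}$. For $j\le m$ the variables $\mathcal KQ_j$ are orthogonal, with second moments*
$$\lambda_j=\prod_{i=0}^{j-1}\frac{m-i}{m+2t+2+i},$$
*and $\mathbb E(\mathcal KQ_j\mid p)=\lambda_jQ_j(p)$.*

*Proof.* The map $\mathcal K$ sends $p^j$ to a polynomial in $R$ of degree $j$ with leading coefficient $\prod_{i<j}(m+2t+2+i)^{-1}$. Its adjoint $\mathcal K^*=\mathbb E(\cdot\mid p)$ sends $R^j$ to a polynomial of degree $j$ with leading coefficient $\prod_{i<j}(m-i)$. Thus $\mathcal K^*\mathcal K$ is self-adjoint and preserves degrees, so $\mathcal K^*\mathcal KQ_j=\lambda_jQ_j$. ∎

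The $\lambda_j$ decrease, and we set $\lambda_{m+1}=0$. For $1\le k\le m$, the identity $\lambda_k^{-1}=\binom{m+2t+1+k}{k}/\binom mk$ and the bounds $(x/k)^k\le\binom xk\le(ex/k)^k$ give the second inequality in
$$(1+2t/m)^k\le\lambda_k^{-1}\le\{3e(1+t/m)\}^k. \tag{4}$$
The first holds factor by factor.

For regular $f$ we have $BW_{t,y}=B\circ f$. Algorithm 1 therefore gives
$$BP_{t,y}=\sum_{j\le k(t)}c_je_j,\qquad c_j=\int_0^1B(f(p))\,e_j(p)\,dp .$$
Define $\beta_t=\sup_p\sum_y|B_{t,y}(p)P_{t,y}(p)-B_{t,y}(f(p))|$. By completeness, continuity and (3),
$$\beta_t\le(t+1)\max_y\sum_{j>k(t)}(t+j+1)|c_j|. \tag{5}$$

**Lemma 2.** *Let $f$ be regular. For every law in $\mathcal P$:*

*(a) $|\mathbb E(\hat WY)-\psi|\le(1+\sum_{t\le T}\beta_t)^d-1$. Consequently $\omega\le4d\sum_{t\le T}\beta_t$.*

*(b) Suppose $1\le k(t)\le k_0$ for all $t$, and $\sum_sk(\tau_s)\le k_0$ on every path, where the sum is over visited nonzero states. With $K=3e^5(1+T/m)$,*
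$$\mathbb E\hat W^2\le K^{k_0}\{1+32T(T+1)^2(T+k_0)^2\}^d.$$

*Proof.* We use a stack construction, as in Diaconis and Freedman (1980). Given $U$, draw two independent iid Bernoulli$\{\pi(s,U)\}$ sequences for each state $s$, one for the horizon and one for the follow-up. Generate the covariates and outcome from their conditional laws using independent noise. At each visit to $s$, take the next unused entry of the appropriate sequence as the treatment.

By Assumption 2 this reproduces the law of $(U,Z)$. By Assumption 3, $R_s$ is the sum of the first $m$ follow-up entries for each visited state. Given $U$, these sums are independent binomials, independent of the horizon data and $Y$. Write $y_s(t)$ for the sum of the first $t$ horizon entries, so that $y_s=y_s(\tau_s)$.

(a) The conditional mean of $\hat W$ given $U$, the horizon data and $Y$ is $\prod_sP_{\tau_s,y_s}\{\pi(s,U)\}$. Put $D_{t,y}=P_{t,y}/W_{t,y}-1$, evaluated at $\pi(s,U)$. Since $W$ is the likelihood ratio of the intervened law, the absolute bias is at most
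$$\mathbb E_f\Big|\prod_s(1+D_{\tau_s,y_s})-1\Big|\le\mathbb E_f\prod_{s=1}^d\Big(1+\sum_{t\le T}|D_{t,y_s(t)}|\Big)-1 .$$
Here $\mathbb E_f$ refers to the same construction with Bernoulli$[f\{\pi(s,U)\}]$ horizon entries. Given $U$, the factors on the right are independent and $\mathbb E_f(|D_{t,y_s(t)}|\mid U)\le\beta_t$. This proves the bias bound. The bound on $\omega$ follows because $\omega$ is at most twice the maximal bias, $\omega\le1$, and $e^x-1\le2x$ on $[0,1]$.

(b) Fix $t$ and $y$, and put $k=k(t)$. Let $G(p)=\mathbb E\{\hat P_{t,y}(R)^2\}$ for $R\sim\mathrm{Bin}(m,p)$. This is a nonnegative polynomial of degree at most $D=2k$.

Unbiased estimators from a binomial sample are unique, so Lemma 1 gives $\hat P_{t,y}=\|B\|^{-1}\sum_{j\le k}c_j\mathcal KQ_j/\lambda_j$. Hence
$$\int B^2G=\sum_{j\le k}c_j^2/\lambda_j\le\lambda_k^{-1}.$$
The polynomial $B^2G$ has degree at most $2(t+k)$. By Markov's inequality for derivatives, it exceeds half its maximum on an interval of length $1/\{16(t+k)^2\}$. Thus $\sup B^2G\le32(t+k)^2/\lambda_k$.

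We now replace the weight $B^2$ by $B$. Let $b=B/\max B$, let $\Gamma=\sup b^2G$, and let $I$ be the interval $\{b\ge e^{-D}\}$. On $I$ we have $G\le e^{2D}\Gamma$ and $bG\le e^D\Gamma$.

At distance $x|I|$ from $I$, Chebyshev's extremal inequality gives $G\le(2+4x)^De^{2D}\Gamma$. Log-concavity gives $b\le e^{-D(1+x)}$ there. Since $(2+4x)e^{-x}<e$, we obtain $bG\le e^{2D}\Gamma$ everywhere. Using $\max B\ge1/(t+1)$ and (4), and summing over $y$,
$$\sup_p\sum_yB_{t,y}(p)\,\mathbb E\{\hat P_{t,y}(R)^2\}\le32(t+1)^2(t+k)^2K^{k}.$$
Finally,
$$\hat W^2\le K^{k_0}\prod_{s=1}^d\Big\{1+\sum_{t\le T}K^{-k(t)}\hat P_{t,y_s(t)}(R_s)^2\Big\},$$
and the factors are independent given $U$. Taking expectations proves (b). ∎

### 8.2 Indistinguishable Laws

The lower bounds use the following submodel. The state is 1 for the first $L$ periods and 0 afterwards, and there are no other covariates. Treatments are iid Bernoulli$(\pi)$ given $U$, where $\pi=\pi(1,U)$. Given $U$ and $y$ treatments in the horizon, $Y$ is Bernoulli with mean $\{1\pm h_y(U)\}/2$, where $|h_y|\le1$. The two signs give laws $\mathbb P_\pm\in\mathcal P$ with
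$$\psi_+-\psi_-=\mathbb E\sum_yB_{T,y}(f(\pi))\,h_y(U). \tag{6}$$
Let $z$ be the number of follow-up treatments. Then $(y,z,Y)$ is sufficient. Put
$$\mu(y,z)=\mathbb E\{B_{T,y}(\pi)B_{m,z}(\pi)\},\qquad \zeta(y,z)=\mathbb E\{B_{T,y}(\pi)B_{m,z}(\pi)h_y(U)\}.$$
The squared Hellinger distance between the two observed laws is
$$\mathrm H^2=\sum_{y,z}\big(\sqrt{\mu+\zeta}-\sqrt{\mu-\zeta}\big)^2\le2\sum_{y,z}\zeta^2/\mu. \tag{7}$$

**Lemma 3.** *Fix $\epsilon\in(0,1)$ and $\eta\in(0,1/3)$. Let $p_0\in(0,1)$, and put*
$$\Delta=|f(p_0)-p_0|,\qquad v_0=p_0(1-p_0),\qquad M=T\{(1+\Delta^2/v_0)^{1/2}-1\}.$$
*Both $f$ and $p_0$ may depend on $T$. Suppose $T\Delta^2/\log T\to\infty$ and $M=O(T)$. Let $0\le k\le m$ satisfy $k+1\le(1-\epsilon)M$. Then for large $T$ there are laws $\mathbb P_\pm\in\mathcal P$ with*
$$\psi_+-\psi_-\ge1-3\eta,\qquad \mathrm H^2\le2\eta^{-1}(T+1)(L+1)^2\lambda_{k+1},$$
*where $\lambda_j$ is computed with $t=T$. In particular, the observed laws coincide if $k=m$.*

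*Proof.* Put $\theta_0=\operatorname{logit}p_0$, $h=\epsilon\Delta/8$ and $\mathcal G=\{y:|y/T-f(p_0)|\le h\}$. We first show that $e_j(p_0)$ is very small for $y\in\mathcal G$ and $j\le k$.

By convexity of $x\mapsto(T+x)^2-T^2$,
$$\ell(\ell+1)-T^2\le(T+k+1)^2-T^2\le(1-\epsilon)T^2\Delta^2/v_0.$$
For $|\theta-\theta_0|\le h$ we have $|p-p_0|\le h/4$ and $v\le v_0e^h$. On this interval the bracket in (1) is therefore at least
$$T^2\Delta^2\{(1-5\epsilon/32)^2-(1-\epsilon)e^{\epsilon/8}\}\ge\epsilon T^2\Delta^2/4.$$
Hence $(e_j^2)''\ge(\epsilon T^2\Delta^2/2)\,e_j^2$ there, with derivatives taken in $\theta$. The maximum principle and (3) give
$$e_j(p_0)^2\le\frac{(T+k+1)^2}{\cosh(hT\Delta\sqrt{\epsilon/2})}\le2(T+k+1)^2\exp(-\epsilon^{3/2}T\Delta^2/12).$$
By Cauchy–Schwarz, (3) and $k=O(T)$, the kernel $\Phi_y(p)=\sum_{j\le k}e_j(p_0)e_j(p)$ tends to zero uniformly over $p\in[0,1]$ and $y\in\mathcal G$.

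Now define $U$ as follows. With probability $1-\eta$, set $U=\star$ and $\pi=p_0$. Otherwise let $U$ be uniform on $[0,1]$ and set $\pi=U$. For $y\in\mathcal G$ put
$$h_y(\star)=1,\qquad h_y(p)=-\frac{1-\eta}{\eta}\,\Phi_y(p),$$
and put $h_y=0$ for $y\notin\mathcal G$. Then $|h_y|\le1$ for large $T$. By (6) and Hoeffding's inequality,
$$\psi_+-\psi_-\ge(1-\eta)(1-2e^{-2Th^2})-\eta\ge1-3\eta$$
for large $T$.

For the Hellinger bound, fix $y\in\mathcal G$ and let $r(z)$ be the mass function of $R$ in Lemma 1. The function $BB_{m,z}$ lies in the span of $e_0,\dots,e_m$, and its $j$th coefficient is $\|B\|\,r(z)\,\mathcal KQ_j(z)$. Therefore
$$\zeta(y,z)=(1-\eta)\|B\|\,r(z)\sum_{j=k+1}^me_j(p_0)\,\mathcal KQ_j(z).$$
Since $B\le1$, we also have $\mu(y,z)\ge\eta\int B^2B_{m,z}=\eta\|B\|^2r(z)$. Lemma 1 and (3) now give
$$\sum_z\zeta^2/\mu\le\eta^{-1}\sum_{j=k+1}^m\lambda_je_j(p_0)^2\le\eta^{-1}\lambda_{k+1}(L+1)^2.$$
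Summing over $y$ and applying (7) completes the proof. ∎

### 8.3 Proof of Theorem 1

For part 1, choose a fixed $p_0$ with $(1+\Delta^2/v_0)^{1/2}>1+\kappa$. Lemma 3 applies with $k=m$, a small $\epsilon$ and any $\eta$. Hence $\omega\to1$.

For part 2, take $k(t)=m$ and fix $1\le t\le T$. With $x=y/t$, write $W_{t,y}=e^{t\Lambda(p,x)}$, where $\Lambda=x\log w_1+(1-x)\log w_0$ is smooth on $[0,1]^2$. For smooth $g(p,x)$,
$$e^{-t\Lambda}\mathcal J(e^{t\Lambda}g)=t^2\sigma g+t\,\mathcal D_1g+\mathcal D_2g,\qquad \sigma=-v\Lambda_p^2-2(x-p)\Lambda_p .$$
Here $\mathcal D_i$ is a differential operator in $p$ of order $i$, with smooth coefficients that do not depend on $t$.

On the curve $x=f(p)$, direct differentiation gives $\Lambda_p=-(x-p)/v$, and so $\sigma=(x-p)^2/v$. Thus $E(x)=\sigma(f^{-1}(x),x)$ is smooth and lies in $[0,\chi_f^2-1]$. Moreover, $\sigma-E$ is $x-f(p)$ times a smooth function.

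Induction on $r$ now gives smooth functions $g_{r,i}$, not depending on $t$, such that
$$(\mathcal J-t^2E)^rW_{t,y}=W_{t,y}\sum_{i=0}^{2r}t^{2r-i}\{x-f(p)\}^{(r-2i)_+}g_{r,i}(p,x).$$
Indeed, multiplication by $t^2(\sigma-E)$ preserves $i$ and adds one order of vanishing. The operator $t\mathcal D_1$ raises $i$ by one and removes at most one order. The operator $\mathcal D_2$ raises $i$ by two and removes at most two orders.

Hoeffding's inequality gives $BW_{t,y}=B(f(p))\le e^{-2t\{x-f(p)\}^2}$. Therefore
$$\sup_p|B\,(\mathcal J-t^2E)^rW_{t,y}|\le C_rt^{3r/2},$$
with $C_r$ depending only on $r$ and $f$. By symmetry of $\mathcal J$,
$$|j(j+2t+1)-t^2E|^r\,|c_j|\le C_rt^{3r/2}.$$

For some $\epsilon>0$ and all large $T$ we have $m\ge(\chi_f-1+\epsilon)T$. Then for $j>m$ and $t\le T$,
$$j(j+2t+1)-t^2E\ge(t+j)^2-t^2\chi_f^2\ge\frac{\epsilon}{\chi_f-1+\epsilon}\,j^2 .$$
So $|c_j|=O(T^{3r/2}j^{-2r})$ uniformly in $t$ and $y$. For $r\ge2$, (5) and Lemma 2(a) give $\omega=O(T^{4-r/2})$. Since $r$ is arbitrary, part 2 follows. ∎

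### 8.4 Proof of Theorem 2

We use the identities $\rho^2=(\chi-1)/(\chi+1)$ and $1-\rho^2=2/(1+\chi)$.

**Lemma 4.** *For the incremental intervention with $\delta\neq1$:*

*(a) If $j\ge t(\chi-1)$, then $c_j^2\le(2\ell+1)\nu_{t,j}$ for every $y$.*

*(b) If $y=\lfloor t/2\rfloor$, then $|c_j|\ge C^{-1}\ell^{-2}\sqrt{\nu_{t,j}}$ for every $j$, where $C$ depends only on $\delta$.*

*Proof.* Here $W_{t,y}=\delta^yw^t$ with $w=1/\{1+(\delta-1)p\}$. Insert (2) into the definition of $c_j$ and integrate by parts $j$ times. The boundary terms vanish because $a\ge j$ and $2\ell-a\ge j$. This gives
$$c_j=\left\{\frac{(2\ell+1)\binom{2\ell}a}{\binom{2\ell}j}\right\}^{1/2}\binom ty\binom{\ell-1}j\delta^y(\delta-1)^j\int_0^1w^\ell p^a(1-p)^{2\ell-a}\,dp .$$
Define $\xi$ by $p/(1-p)=e^\xi/\sqrt\delta$. The integrand then equals $\delta^{-y-j/2}e^{(2y-t)\xi}(2\cosh\xi+2\chi)^{-\ell}$. Since $|\delta-1|/\sqrt\delta=2\rho(1+\chi)$, we obtain
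$$|c_j|=\sqrt{2\ell+1}\ \gamma_j\int_0^1F(\xi)\,dp, \tag{8}$$
where
$$\gamma_j=\binom{\ell-1}j\binom{2\ell}j^{-1/2}(2\rho)^j(1-\rho^2)^t,\qquad F(\xi)=2^{-t}\binom ty\binom{2\ell}a^{1/2}e^{(2y-t)\xi}\left\{\frac{1+\chi}{2(\cosh\xi+\chi)}\right\}^\ell .$$
Expanding the binomial coefficients gives
$$\frac{\gamma_j^2}{\nu_{t,j}}=\frac{2t+j}{2t+2j}\prod_{i=0}^{j-1}\frac{t+i}{t+i+1/2}\in\Big[\frac t{2\ell},\,1\Big]. \tag{9}$$

(a) It suffices to show $F\le1$. Each real $\xi$ can be written as $\xi_1+\xi_2$, with $\tanh\xi_1=\chi u$ and $\tanh\xi_2=u$ for a unique $u\in(-1/\chi,1/\chi)$. We claim that
$$\cosh\xi+\chi\ge(1+\chi)\cosh\xi_2\,(\cosh\xi_1)^{1/\chi}. \tag{10}$$
Both sides are even in $u$ and agree at $u=0$. For $u\ge0$, the logarithmic derivative of the right side with respect to $\xi$ is $u$. That of the left side is
$$\frac{\sinh\xi}{\cosh\xi+\chi}=\frac{(1+\chi)u}{1+\chi u^2+\chi\sqrt{(1-u^2)(1-\chi^2u^2)}}\ge u,$$
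because the square root is at most $1-u^2$. This proves (10).

Since $a-\ell=2y-t$, the binomial theorem gives
$$\binom tye^{(2y-t)\xi_1}\le(2\cosh\xi_1)^t,\qquad\binom{2\ell}a^{1/2}e^{(2y-t)\xi_2}\le(2\cosh\xi_2)^\ell .$$
Together with (10), these yield $F\le(\cosh\xi_1)^{t-\ell/\chi}$. This is at most one when $\ell\ge\chi t$.

(b) Here $2y-t\in\{0,-1\}$, $\binom ty\ge2^t/(t+1)$ and $\binom{2\ell}a\ge4^\ell/(4\ell+2)$. For $|\xi|\le1/\ell$ it follows that $F\ge C^{-1}t^{-1}\ell^{-1/2}$. On the same range $dp/d\xi\ge C^{-1}$. Substituting in (8) and using (9) proves (b). ∎

For the upper bound in Theorem 2, take $k(t)=m$. For $j\ge N$ and $t<T$,
$$\frac{\nu_{t+1,j}}{\nu_{t,j}}=\Big(1+\frac j{2t}\Big)\Big(1+\frac j{2t+1}\Big)\Big(\frac2{1+\chi}\Big)^2\ge1,$$
so $\nu_{t,j}\le\nu_{T,j}$. The ratio $\nu_{T,j+1}/\nu_{T,j}=\rho^2(2T+j)/(j+1)$ is at most 1 for $j\ge N$. It is at most $(1+\rho^2)/2$ for $j\ge2N$. By (5) and Lemma 4(a),
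$$\beta_t\le CT\sum_{j>m}(T+j)^{3/2}\sqrt{\nu_{T,j}}\le C'TL^{5/2}\sqrt{\nu_{T,m+1}},$$
with constants depending only on $\delta$. Lemma 2(a) gives the upper bound.

For the lower bound, use the submodel of Section 8.2 with $\pi=U$ uniform. For $y=\lfloor T/2\rfloor$ put $h_y=e_{m+1}/(L+2)$, and put $h_y=0$ for all other $y$. Then $|h_y|\le1$ by (3).

Because $e_{m+1}$ is orthogonal to $B$ times any polynomial of degree at most $m$, we have $\zeta=0$. The observed laws therefore coincide. By (6) and Lemma 4(b),
$$\omega\ge|c_{m+1}|/(L+2)\ge C^{-1}L^{-3}\sqrt{\nu_{T,m+1}}.\qquad ∎$$

### 8.5 Proof of Theorem 3

Throughout, take $p_0=1/(1+\delta)$, so that $f(p_0)=1/2$. In Lemma 3 this gives $M=N$ and $T\Delta^2=N(\chi+1)/(4\chi^2)\asymp N$. We use Le Cam's two-point bound: the minimax absolute risk is at least $|\psi_+-\psi_-|(1-\mathrm{TV}_n)/2$. Here $\mathrm{TV}_n\le\sqrt{n\mathrm H^2}$ is the total variation distance between the two $n$-sample laws.

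*Part 1.* Apply Lemma 3 with $k=m$ and with $\epsilon/2$ in place of $\epsilon$. This gives $\omega\to1$. The minimax risk is at least $\omega/2$ for every $n$, which exceeds $\alpha$ for large $T$.

*Upper bounds in parts 2 and 3.* Fix $\epsilon'\in(0,\epsilon/2)$ and take
$$k(t)=\lceil(1+\epsilon')t(\chi-1)+\epsilon'N/d\rceil,\qquad k_0=(1+2\epsilon')N+d .$$
Then $k(t)\le k_0$ and $\sum_sk(\tau_s)\le k_0$ on every path. Also $k_0\le m$ for large $T$.

The generating function of $\nu_{t,\cdot}$ is
$$\sum_j\nu_{t,j}x^j=\{1-(x-1)(\chi-1)/2\}^{-2t}.$$
Since $\chi$ is bounded, there is a fixed $x>1$ for which this is at most $x^{(1+\epsilon'/2)t(\chi-1)}$. Hence, for all $j\ge(1+\epsilon')t(\chi-1)$,
$$\nu_{t,j}\le x^{-j\epsilon'/(2+2\epsilon')}.$$
By (5), Lemma 4(a) and $k(t)\ge\epsilon'N/d$, we have $\beta_t\le CT^{5/2}e^{-N/C}$ for a constant $C$. Since $N/\log T\to\infty$, Lemma 2(a) shows that the bias tends to zero.

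The risk of $\hat\psi$ is at most its absolute bias plus $(\mathbb E\hat W^2/n)^{1/2}$. Lemma 2(b) and $k_0=O(T)$ therefore give
$$\log n^*\le\{1+2\epsilon'+o(1)\}\,N\log\{3e^5(1+T/m)\}. \tag{11}$$

*Lower bound when $m\le T$.* Choose $\eta$ with $(1-3\eta)/2>\alpha$. Apply Lemma 3 with $\epsilon'$ in place of $\epsilon$ and $k+1=\lfloor(1-\epsilon')N\rfloor$. Risk at most $\alpha$ requires $n\mathrm H^2$ to be bounded away from zero. By (4) and $L\le2T$,
$$\log n^*\ge\{1-\epsilon'-o(1)\}\,N\log(1+2T/m). \tag{12}$$

*Lower bound for every $m$.* Let all units have propensity $p_0$, and let $y$ count the treatments in the horizon. Compare the law with $Y=0$ to the law with $Y=1(|y/T-1/2|\le\Delta/2)$. Under the intervention $y\sim\mathrm{Bin}(T,1/2)$, so the two effects differ by $1-o(1)$.

Observationally $y\sim\mathrm{Bin}(T,p_0)$, so Hoeffding's inequality gives $\mathrm{TV}_n\le ne^{-T\Delta^2/2}$. Thus
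$$\log n^*\ge T\Delta^2/2-O(1)\gtrsim N. \tag{13}$$
This bound also holds when the propensities are observed.

Inequalities (11)–(13) prove part 2. When $m/T\to0$, letting $\epsilon'\downarrow0$ in (11) and (12) proves part 3. ∎
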